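# A Critical Dimension for Uncertainty Thresholds in Cost-aware Labeling of Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of uncertainty thresholds in cost-aware labeling, where a learner pays $B$ for each label it takes from a stream and pays for its prediction error on each of $T$ rounds. Cai and Kandasamy (2023) label a point when its Gaussian process standard deviation exceeds a threshold. For Matérn kernels in $d$ dimensions, they state a loss of $\tilde{\mathcal O}(B^{\frac1{2d+3}}T^{\frac{2d+2}{2d+3}})$. We first consider arrivals that are fixed in advance, and show that the best schedule of thresholds has loss $\Theta(B^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}})$ at smoothness $\nu$. We next let the arrivals react to the learner's past predictions, and find a critical dimension. For $\nu\in\{1,\frac32,2,\frac52,\dots\}$, some schedule has loss $T^{1-\Omega(1)}$ if $d\le 2\nu$, while every schedule has loss $\tilde\Omega(T)$ if $d>2\nu$. Under such arrivals the published rate fails already in the plane. In higher dimensions the published algorithm has superlinear loss, even though the target function is zero and the noise is bounded and i.i.d.

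## 1 Introduction

When labels come from expensive experiments, a learner that watches a stream must decide which points are worth their price. Cai and Kandasamy (2023) model this with a loss that adds the cost of the labels to the cumulative prediction error. Their algorithms buy a label when the current uncertainty exceeds a threshold. For finitely many input types, they show that this principle is optimal up to logarithmic factors.

For a function in a reproducing kernel Hilbert space (RKHS), they measure uncertainty by the standard deviation of a Gaussian process (GP) and predict with its mean. Here they give only upper bounds, and the exponent for Matérn kernels does not improve with the smoothness $\nu$. This raises the question of what better thresholds, or a better analysis, could achieve.

In this work, we answer it for Matérn kernels by proving lower bounds for all threshold schedules at once. The answer depends on whether arrivals can react to the learner, as when a patient's decision to return depends on an earlier result. A reactive stream can move the GP mean far from the truth at a point where the GP is nearly certain. The learner then declines to label that point and repeats its error. **Our contributions** are:

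- First, in §2, we determine up to constants the loss of the best schedule on fixed streams. The exponent of Cai and Kandasamy cannot be improved by any schedule when $\nu=1/2$, and it can be improved for every $\nu>1/2$. Every schedule remains polynomially worse than labeling at random with a suitable rate and ridge parameter.
- Second, in §3, we prove our main result. Suppose $\nu\ge1$ and $2\nu$ is an integer. Against adaptive arrivals, a schedule with polynomially sublinear loss exists **if and only if $d\le2\nu$**. The last such dimension is three for the Matérn-3/2 kernel and five for the Matérn-5/2 kernel.
- Third, also in §3, we show that the published rate does not extend to adaptive arrivals. For example, when $\nu=3/2$ and $d=6$, the stated rate is $T^{14/15}$, but the algorithm can be made to lose $\tilde\Omega(T^{47/45})$. Always predicting zero loses at most $T$.

### Related work

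Thresholding the variance of a ridge estimate is a standard device in selective sampling. Cesa-Bianchi et al. (2009) analyze it for fixed inputs, and Dekel et al. (2012) use wider confidence intervals to handle adaptive inputs. Our upper bound for fixed streams combines familiar ingredients: counting labels by information gain (Srinivas et al., 2010; Vakili et al., 2021b) and the error formula for fixed designs (Vakili et al., 2021a). Random labeling is also well studied (Cesa-Bianchi et al., 2005; Chen et al., 2021), and we use it only as a benchmark.

The closest work to §3 concerns confidence intervals under adaptive sampling, a problem posed by Vakili et al. (2021c). Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptivity can inflate the ratio of the error to the GP standard deviation. The latter use the sum of a linear and a periodic kernel, and leave Matérn kernels open. A large ratio does not by itself give a large loss. We need a design that the learner agrees to label, and an error of nearly constant size at a point that it refuses to label.

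Our lower bound builds on the bias that adaptive sampling creates in sample means (Nie et al., 2018). Our upper bound at $d=2\nu$ applies self-normalized bounds on small cubes, as Janz et al. (2020) do, although our learner fits one global GP. To combine the cubes, we adapt the dichotomy that Bourgain (1987) used to bound the dimension of harmonic measure.

## 2 Fixed Arrivals

**Assumptions and problem set up:** On round $t$, a point $x_t\in\mathcal X=[0,1]^d$ arrives. The learner may pay $B$ to see $y_t=f(x_t)+\epsilon_t$, and then it predicts $p_t$. The noise satisfies $|\epsilon_t|\le\sigma$ and has mean zero given everything that precedes it. If $N_T$ labels are bought, the loss is

$$L_T=BN_T+\sum_{t=1}^T|f(x_t)-p_t|.$$

The Matérn kernel with smoothness $\nu>0$ and lengthscale $l$ is

$$\kappa(x,x')=c_\kappa\int_{\mathbb R^d}(\lambda^2+|\vartheta|^2)^{-s}e^{\mathrm i\vartheta\cdot(x-x')}\,d\vartheta,\qquad s=\nu+\frac d2,\quad\lambda=\frac{\sqrt{2\nu}}{l},\tag{1}$$

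normalized so that $\kappa(x,x)=1$. Its RKHS $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with $\|g\|^2$ proportional to $\int(\lambda^2+|\vartheta|^2)^s|\hat g|^2$. We assume $\|f\|\le1$, $T\ge2$ and $1\le B\le T$. Positive constants $c,C$ depend only on $\nu,d,l,\sigma$ and may change from line to line.

**Gaussian process:** For labeled data $D=\{(x_i,y_i)\}$, put

$$\langle g,g'\rangle_D=\langle g,g'\rangle+\sigma^{-2}\sum_i g(x_i)g'(x_i).$$

The GP posterior covariance $\kappa_D$, with prior covariance $\kappa$ and noise variance $\sigma^2$, is the reproducing kernel for this inner product. Writing $u=\kappa_D(x,\cdot)$, the posterior mean and standard deviation are

$$\mu_D(x)=\sigma^{-2}\sum_i y_iu(x_i),\qquad \sigma_D(x)=\|u\|_D=\sup_{g\ne0}\frac{|g(x)|}{\|g\|_D}.\tag{2}$$

Since $f(x)=\langle f,u\rangle_D$, the error is

$$\mu_D(x)-f(x)=\sigma^{-2}\sum_i\epsilon_iu(x_i)-\langle f,u\rangle.\tag{3}$$

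We write $\mu_t,\sigma_t,\kappa_t$ when $D$ consists of the labels from the first $t$ rounds.

### 2.1 Algorithm

A *schedule* is any sequence $\tau\in[0,\infty)^T$. It may depend on $B$, $T$ and the kernel, and it need not be monotone.

> **Algorithm 1: Threshold rule with schedule $\tau$.** On round $t$:
> 1. Label $x_t$ if and only if $\sigma_{t-1}(x_t)>\tau_t$.
> 2. Update the GP and predict $p_t=\mu_t(x_t)$.

The Matérn algorithm of Cai and Kandasamy is the case

$$\tau_t=\sqrt2\,\sigma\,(B/t)^{\frac1{2d+3}}.\tag{4}$$

Let $\mathcal L_T^{\rm fix}(\tau)$ be the supremum of $\mathbb EL_T$ over all admissible $f$ and noise, and all sequences $x_1,\dots,x_T$ chosen in advance.

### 2.2 Theoretical Results

All proofs are in Appendix A.

**Upper bounds:** A constant threshold already benefits from smoothness.

**Theorem 1 (Fixed-arrival Upper Bound).** *The constant schedule $\theta_*=(B/T)^{\nu/(3\nu+d)}$ satisfies*
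$$\mathcal L_T^{\rm fix}(\theta_*)\le C\,B^{\frac\nu{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}.$$

At $\nu=1/2$ this is the published rate. For larger $\nu$ it is polynomially smaller.

**Lower bounds:** No other schedule gains more than a constant factor.

**Theorem 2 (Fixed-arrival Lower Bound).** *Every schedule satisfies*
$$\mathcal L_T^{\rm fix}(\tau)\ge c\,B^{\frac\nu{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}.$$
*This remains true if the GP uses any noise parameter $R\ge\sigma^2$ in place of $\sigma^2$.*

The next result, which follows from standard arguments, shows that other algorithms can do better. It replaces $\nu$ by the larger number $s$.

**Proposition 3 (Random Labeling).** *Labeling each round independently with a suitable probability, and predicting by kernel ridge regression with a suitable ridge, gives*
$$\mathbb EL_T\le C\,B^{\frac s{3s+d}}T^{\frac{2s+d}{3s+d}}.$$
*This holds even if $x_t$ depends on the past.*

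**Proof sketches:** A threshold $\theta$ buys at most about $\theta^{-2s/\nu}$ labels and leaves errors of at most about $\theta$. Each bound can be attained. A grid of spacing $\theta^{1/\nu}$ forces the labels. Two nearby points, whose difference the learner never resolves, force the errors.

## 3 Adaptive Arrivals

We now allow $x_t$ to depend on past inputs, labels and predictions, and write $\mathcal L_T^{\rm ad}(\tau)$ for the resulting worst-case expected loss. Against Algorithm 1 it is enough to see the predictions. Indeed, the inputs determine which rounds are labeled, and on such a round $p_t$ is a strictly increasing function of $y_t$.

Our lower bounds involve $\bar\nu=\max\{\nu,1\}$ and

$$\alpha=\max_{j\in\mathbb Z}\,\min\{j-\nu,\ \nu+d-1-j\}=\frac{d-1}2-\operatorname{dist}\Big(s-\frac12,\mathbb Z\Big).\tag{5}$$

The maximum is attained at $j=\lceil s\rceil-1$. Note that $\alpha>0$ requires $d\ge2$.

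### 3.1 Algorithm

The algorithm in this section belongs to the adversary. It takes a small level $\theta$ and a set $W$ of rounds on which $\theta/2\le\tau_t\le\theta$. The target is $f=0$, and the noise is i.i.d. uniform on $\{-\sigma,\sigma\}$.

Let $n$ be the largest multiple of $64$ with $n\le\sigma^2/(3\theta^2)$. With $C_0$ from Lemma 13, define $h$ by

$$C_0h^{-2\nu}=n/\sigma^2,\qquad\text{so that}\quad n\asymp\theta^{-2},\quad h\asymp\theta^{1/\nu}.\tag{6}$$

Translate $\mathcal X$ to $[-\frac12,\frac12]^{d-1}\times[0,1]$ and put $J=\lceil2s\rceil$. The adversary uses a thin slab of sites along one face, and two nearby points on the opposite face:

$$Z=\Big(h\mathbb Z^{d-1}\cap[-\tfrac12,\tfrac12]^{d-1}\Big)\times\{0,h,\dots,Jh\},\qquad a=e_d,\qquad b=a+\rho e_1,\qquad\rho=\theta^{\bar\nu/\nu}.$$

We take $\theta$ small enough that $Jh\le1/2$ and $\rho\le1/2$.

Let $k$ be the GP covariance given $n$ labels at every site and the exact value at $a$. The influence of site $z$ on $b$ is

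$$w_z=\sqrt n\,k(b,z)/\sigma.\tag{7}$$

Among the sets $\{z:2^i\le|w_z|<2^{i+1}\}$, $i\in\mathbb Z$, let $A$ be one on which $\sum|w_z|$ is largest. None of these choices depends on the labels.

> **Algorithm 2: Adaptive stream.** On rounds outside $W$, send $a$. Use the rounds of $W$, in order, as follows.
> 1. Send every site of $Z$ exactly $n$ times.
> 2. For each $z\in A$ whose $n$ labels have a sum of sign opposite to $w_z$, send $z$ another $n/64$ times.
> 3. On each remaining round $t$, send whichever of $a,b$ has the larger value of $|\mu_{t-1}|$.

### 3.2 Theoretical Results

**Upper bounds:** In low dimensions, the schedule of Theorem 1 keeps a sublinear loss.

**Theorem 4 (Adaptive-arrival Upper Bound).** *Let $d\le2\nu$. There is a constant $d_*<2\nu$ such that*
$$\mathcal L_T^{\rm ad}(\theta_*)\le C\,T\,(B/T)^{\frac{2\nu-d_*}{6\nu+2d}}\sqrt{\log T}.$$

For $d<2\nu$, the usual confidence bound gives this with $d_*=d$. For $d=2\nu$ that bound gives nothing sublinear, and we improve it by a polynomial factor.

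**Lower bounds:** In higher dimensions, every schedule fails.

**Theorem 5 (Adaptive-arrival Lower Bound).** *Suppose $\alpha\ge\bar\nu$. This holds if $\nu\ge1$ and $d\ge2\nu+1$, and also if $\nu<1$ and $d\ge4$. For all $T\ge C$, every schedule satisfies*
$$\mathcal L_T^{\rm ad}(\tau)\ge c\,T/\log^5T.$$
*If $\alpha>\bar\nu$, then $\mathcal L_T^{\rm ad}(\tau)\ge cT$.*

The two sufficient conditions follow by taking $j=d-1$ and $j=2$ in (5). When $\nu\ge1$ and $2\nu$ is an integer, Theorems 4 and 5 cover every dimension.

**Corollary 6 (Critical Dimension).** *Fix $B\ge1$ and $\nu\in\{1,\frac32,2,\frac52,\dots\}$. Then $\inf_\tau\mathcal L_T^{\rm ad}(\tau)=\mathcal O(T^{1-c})$ for some $c>0$ if and only if $d\le2\nu$.*

For the published schedule we can say more.

**Theorem 7 (Lower Bound for the Published Schedule).** *Fix $B\ge1$ and $\nu\ge1/2$, and suppose $\alpha>\bar\nu-\nu$. Let $f=0$ and let the noise be i.i.d. uniform on $\{-\sigma,\sigma\}$. For each $T$ there is an adaptive stream on which, with probability $1-o(1)$, the schedule (4) has*
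$$L_T\ge c_B\,T^{\,1+\frac{\alpha-\bar\nu}{\nu(2d+3)}}\big/\log^3T,$$
*where $c_B>0$ may also depend on $B$. This exponent exceeds $\frac{2d+2}{2d+3}$.*

For $\nu\ge1$, the hypothesis holds whenever $d\ge3$. It also holds for $d=2$ if such a $\nu$ is not an integer. Some examples follow.

| $\nu$ | $d$ | Published exponent | Lower bound under adaptive arrivals |
|---|---|---|---|
| $3/2$ | $2$ | $6/7$ | $19/21$ |
| $3/2$ | $4$ | $10/11$ | $1$ |
| $3/2$ | $6$ | $14/15$ | $47/45$ |
| $1/2$ | $4$ | $10/11$ | $12/11$ |

Theorem 5 of Cai and Kandasamy does not say whether arrivals may adapt. Its proof uses a confidence multiplier that contains the information gain, and this factor is absent from its statement. For fixed arrivals and $\nu\ge1/2$, the argument for our Theorem 1 confirms their rate in expectation. Theorem 7 shows that adaptive arrivals require an extra polynomial factor. Their squared exponential rate is unaffected, since the information gain is then polylogarithmic.

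**Proof sketches:** To extrapolate away from a thin slab, the GP implicitly estimates derivatives across it by finite differences. Its weights therefore have a large absolute sum. An explicit interpolant shows that $\|w\|_1\gtrsim\rho h^{-\alpha}$, up to a logarithm. Step 2 of Algorithm 2 dilutes the noise that points in one direction, which creates a bias of about $\|w\|_1$ between $a$ and $b$. These two points are so close that the labels the learner is willing to buy there cannot remove the bias. For $\nu\ge1$, the remaining error is about $\theta^{1-\alpha/\nu}$. Once $\alpha\ge\nu$, lowering the threshold no longer reduces it polynomially.

For the upper bound, the usual confidence bound is tight only if the energy of $\kappa_t(x,\cdot)$ is spread evenly over many well-sampled cubes. We show that this fails at every scale. Either some subcube has few labels, or all subcubes have many and little energy reaches the center. Each scale saves a constant factor, and the savings multiply.

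## 4 Conclusion

We determined the loss of the best uncertainty thresholds for Matérn kernels on fixed streams. For $\nu\in\{1,\frac32,2,\dots\}$, we showed that they achieve polynomially sublinear loss on adaptive streams exactly when $d\le2\nu$. Random labeling achieves it in every dimension.

Our results leave open the cases $2\nu<d<2\nu+1$ for $\nu\ge1$, the cases $2\nu<d\le3$ for $\nu<1$, and the exact adaptive exponent for $d\le2\nu$. The adaptive lower bounds concern the GP mean with a fixed noise parameter, as in the original algorithm. They do not cover a ridge that grows with $T$, as used by Whitehouse et al. (2023) for bandits.

# Appendix

## A Proofs

The auxiliary results numbered 13 to 17 are in Appendix B.

### A.1 Proof of Theorem 1

By Lemma 15, $N_T\le C\theta_*^{-2s/\nu}=CT\theta_*/B$. We have $\sigma_t(x_t)\le\theta_*$ on unlabeled rounds and $\sigma_t(x_t)\le1$ on labeled rounds. Hence, on every stream, fixed or adaptive,

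$$BN_T+\sum_{t=1}^T\sigma_t(x_t)\le CT\theta_*.\tag{8}$$

On a fixed stream the labeled points are deterministic, and so is the function $u$ in (3). The noise terms are centered and uncorrelated, so

$$\mathbb E(\mu_t(x_t)-f(x_t))^2\le\sigma^{-2}\sum_iu(x_i)^2+\|u\|^2=\sigma_t^2(x_t).$$

With (8), this gives $\mathbb EL_T\le CT\theta_*$. ∎

### A.2 Proof of Theorem 2

We treat large and small thresholds separately. Let $\theta_0\le1$ be a sufficiently small constant, and let $\theta\le\theta_0$. We claim that

$$\mathcal L_T^{\rm fix}(\tau)\ge c\,\theta\,\big|\{t:\tau_t\ge\theta\}\big|,\tag{9}$$

$$\mathcal L_T^{\rm fix}(\tau)\ge B\min\Big\{\big|\{t:\tau_t\le\theta\}\big|,\ c\,\theta^{-2s/\nu}\Big\}.\tag{10}$$

For (9), use continuity to choose $a,b\in\mathcal X$ such that $\beta=\kappa(a,b)$ and $v=1-\beta^2$ satisfy $c\theta^2\le v\le\theta^2$. Let

$$f=\big(\kappa(b,\cdot)-\beta\kappa(a,\cdot)\big)/\sqrt v.$$

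Then $\|f\|=1$, $f(a)=0$ and $f(b)=\sqrt v$. Take the noise to be zero. When $\tau_t\ge\theta$, send whichever of $a,b$ has the larger current error. Otherwise send $a$. The run is deterministic, so this is a fixed stream.

By Lemma 13(i), the number $N$ of labels at $b$ never exceeds $1+\sigma^2/\theta^2$. Lemma 14 with $D=\emptyset$ gives, at all times,

$$(1+Nv/\sigma^2)\big(\mu_t(b)-f(b)\big)-\beta\mu_t(a)=-\sqrt v.$$

One of the two errors is therefore at least $\sqrt v/(3+\sigma^{-2})\ge c\theta$. Each round with $\tau_t\ge\theta$ costs either this error or $B\ge1$, which proves (9).

For (10), take $n,h$ from (6). On rounds with $\tau_t\le\theta$, send the nonzero points of $h\mathbb Z^d\cap[0,1]^d$, each $n$ times, until the points or the rounds run out. On all other rounds, send the origin. By Lemma 13(iii), every arrival of a nonzero grid point is labeled. There are $n\,|h\mathbb Z^d\cap[0,1]^d\setminus\{0\}|\ge c\theta^{-2s/\nu}$ such arrivals available, which proves (10).

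Now set $\theta=\theta_0\theta_*$. One of the sets in (9) and (10) has at least $T/2$ elements, and either bound is then at least $cT\theta_*$.

If the GP uses $R\ge\sigma^2$, then $N\le1+R/\theta^2$, so $Nv/R\le1+\sigma^{-2}$ and (9) is unchanged. A larger noise parameter only increases the variance for given data, so (10) also holds. ∎

### A.3 Proof of Proposition 3

Put $m=(T/B)^{(2s+d)/(3s+d)}\in[1,T]$ and $R=m^{d/(2s+d)}\ge1$. Label with probability $m/T$. Let $\hat f_t$ minimize $R\|g\|^2+\sum_i(g(x_i)-y_i)^2$, where the sum is over the labels up to round $t$. Predict $\hat f_{t-1}(x_t)$.

Let $V_t=RI+\sum_i\kappa(x_i,\cdot)\otimes\kappa(x_i,\cdot)$, and define

$$\Phi_t=\|\hat f_t-f\|_{V_t}^2,\qquad r_t=\hat f_{t-1}(x_t)-f(x_t),\qquad v_t=\|\kappa(x_t,\cdot)\|^2_{V_{t-1}^{-1}}\le1.$$

On a labeled round, $V_t(\hat f_t-f)=V_{t-1}(\hat f_{t-1}-f)+\epsilon_t\kappa(x_t,\cdot)$. The rank-one inverse formula then gives

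$$\Phi_t-\Phi_{t-1}=\frac{2r_t\epsilon_t+v_t\epsilon_t^2-r_t^2}{1+v_t}.$$

We have $\Phi_0\le R$ and $\Phi_T\ge0$. By Lemma 15, the sum of $v_t/(1+v_t)\le\log(1+v_t)$ over labeled rounds is at most $C(N_T/R)^{d/(2s)}$. The labeling coin on round $t$ is independent of $r_t$. Taking expectations and using Jensen's inequality,

$$\frac m{2T}\,\mathbb E\sum_{t=1}^Tr_t^2\le R+C(m/R)^{d/(2s)}\le CR.$$

By Cauchy–Schwarz, $\mathbb EL_T\le Bm+CT\sqrt{R/m}$, which is the stated bound. ∎

### A.4 Proof of Theorem 4

The theorem follows from a uniform error bound.

**Lemma 8.** *Let $d\le2\nu$, and run Algorithm 1 with the constant threshold $\theta=\theta_*$. There is a constant $d_*\in(0,2\nu)$ such that, for any adaptive stream and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\mu_t(x)-f(x)|\le C\theta^{-d_*/(2\nu)}\sqrt{\log(T/\delta)}\;\sigma_t(x)\qquad\text{for all }t\le T,\ x\in\mathcal X.$$

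Indeed, Lemma 8 and (8) give $L_T\le CT\theta_*^{1-d_*/(2\nu)}\sqrt{\log(T/\delta)}$ with probability at least $1-\delta$. Integrating over $\delta$ proves the theorem.

If $d<2\nu$, Lemma 8 holds with $d_*=d$ by (3) and Theorem 16, because Lemma 15 bounds the log-determinant by $CN_T^{d/(2s)}\le C\theta^{-d/\nu}$.

For the rest of the proof, let $d=2\nu$. Then $s=d$ is an integer. Expanding $(\lambda^2+|\vartheta|^2)^s$ shows that $\|g\|=\|g\|_{\mathbb R^d}$, where

$$\|g\|_E^2=\sum_{|\mathbf k|\le s}c_{\mathbf k}\int_E|\partial^{\mathbf k}g|^2$$

and all $c_{\mathbf k}$ are positive. Given $t$ and $x$, put $u=\kappa_t(x,\cdot)$ and define its energy measure

$$e(E)=\|u\|_E^2+\sigma^{-2}\sum_{x_i\in E}u(x_i)^2.$$

The sum runs over the labels up to round $t$. By (2), $e(\mathbb R^d)=\sigma_t^2(x)$.

Let $M$ be a large multiple of $4M_0$, with $M_0$ from Lemma 17. Divide $\mathcal X$ recursively, each cube into $M^d$ equal children. Assign shared faces so that the children partition their parent. Let $n(P)$ count the labels in a cube $P$ up to round $t$. Call a cube of side $\ell$ *full* if $n(P)\ge\ell^{-2\nu}$.

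**Lemma 9.** *Suppose that $x\notin P$ and that every child of $P$ is full. Let $P'$ be the union of its $(M/2)^d$ central children. Then $e(P')\le C_1e(P)/M$, where $C_1$ does not depend on $M$.*

*Proof.* Let $P$ have side $\ell$, and put $r=\ell/M$. Each child $Q$ is full, so it contains a labeled point $z_Q$ with $u(z_Q)^2\le\sigma^2r^{2\nu}e(Q)$. Lemma 17(ii) gives

$$\|\partial^{\mathbf k}u\|_{L^2(P)}\le Cr^{s-|\mathbf k|}\sqrt{e(P)},\qquad|\mathbf k|\le s.\tag{11}$$

Choose a smooth $\psi\ge0$ that is supported in the interior of $P$, equals $1$ on $P'$, and satisfies $|\partial^{\mathbf m}\psi|\le C\ell^{-|\mathbf m|}$ for $|\mathbf m|\le s$. The reproducing property gives $\langle u,\psi u\rangle_D=\psi(x)u(x)=0$. Expanding by the Leibniz rule,

$$e(P')\le\int\psi\,de\le C\sum_{|\mathbf k|\le s}\ \sum_{0\ne\mathbf m\le\mathbf k}\ell^{-|\mathbf m|}\,\|\partial^{\mathbf k}u\|_{L^2(P)}\,\|\partial^{\mathbf k-\mathbf m}u\|_{L^2(P)}.$$

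By (11), each term is at most $C(r/\ell)^{|\mathbf m|}e(P)\le Ce(P)/M$. ∎

Fix $M$ large enough that

$$M^{d/2}\Big(\sqrt{1-2^{-d}}+\sqrt{C_1/M}\Big)\le\Lambda:=\sqrt{M^d-1/2}.\tag{12}$$

Define $d_*<d$ by $\Lambda=M^{d_*/2}$. Let $K\ge0$ be the least integer with $M^{-K}\le\theta^{1/\nu}$. Build a tree from the root $\mathcal X$ by splitting a cube exactly when it is full and has depth less than $K$. For a node $P$, put

$$\Psi(P)=\sum_{\text{leaves }Q\subseteq P}\sqrt{e(Q)}.$$

**Bounding the noise by $\Psi$.** For a cube $P$ of side $\ell$ and depth at most $K$, let $\gamma_P$ be the log-determinant in Lemma 17(i), computed from the labels in $P$. Since $\ell\ge1/(MT)$,

$$\gamma_P\le C\log T+C\big(n(P)\ell^{2\nu}\big)^{d/(2s)}.$$

If $P$ is not full, this gives $\gamma_P\le C\log T$.

Suppose instead that $P$ has depth $K$, so that $\ell^{2\nu}\le\theta^2$. By (2), the variance computed from $\|\cdot\|_P$ and the labels in $P$ is at least the global variance. Each label in $P$ therefore adds at least $\log(1+\theta^2/\sigma^2)$ to $\gamma_P$, so $n(P)\theta^2\le C\gamma_P$. Hence $\gamma_P\le C\log T+C\gamma_P^{d/(2s)}$, and again $\gamma_P\le C\log T$.

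There are at most $CT^d$ cubes of depth at most $K$. Apply Theorem 16 to each of them, with the norm $\|\cdot\|_P$, and take a union bound. The resulting event has probability at least $1-\delta$ and covers all times and all functions. On this event, summing over the leaves gives

$$\Big|\sigma^{-2}\sum_i\epsilon_iu(x_i)\Big|\le C\sqrt{\log(T/\delta)}\;\Psi(\mathcal X).\tag{13}$$

**Bounding $\Psi$.** Put $A_m=\sqrt2\,\Lambda^m$. We show by induction on $m$ that every node $P$ of depth $K-m$ with $x\notin P$ satisfies

$$\Psi(P)\le A_m\sqrt{e(P)}.$$

This is clear for leaves. For other nodes there are two cases.

- Suppose some child is not full. That child is a leaf, so Cauchy–Schwarz and $A_{m-1}^2\ge2$ give
$$\Psi(P)^2\le\big((M^d-1)A_{m-1}^2+1\big)e(P)\le A_m^2\,e(P).$$
- Suppose all children are full. Apply Cauchy–Schwarz separately to the outer and the central children. Lemma 9 and (12) give
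$$\Psi(P)\le A_{m-1}M^{d/2}\Big(\sqrt{(1-2^{-d})e(P)}+\sqrt{e(P')}\Big)\le A_m\sqrt{e(P)}.$$

Finally, $\mathcal X$ is the union of the leaf containing $x$ and, at each depth, at most $M^d$ nodes that do not contain $x$. Therefore

$$\Psi(\mathcal X)\le\Big(1+M^d\sum_{m<K}A_m\Big)\sigma_t(x)\le C\Lambda^K\sigma_t(x)\le C\theta^{-d_*/(2\nu)}\sigma_t(x).$$

Combining this with (13), (3) and $|\langle f,u\rangle|\le\sigma_t(x)$ proves Lemma 8. ∎

### A.5 Analysis of Algorithm 2

Both adaptive lower bounds rest on the following statement.

**Proposition 10.** *Suppose $\alpha>\bar\nu-\nu$. Let $\theta$ be sufficiently small, let $\theta/2\le\tau_t\le\theta$ on $W$, and let $|W|\ge C\theta^{-(2s-1)/\nu}$. Then, with probability at least $1-C\theta^c$, Algorithm 2 forces*
$$|p_t-f(x_t)|\ge c\,\theta^{(\bar\nu-\alpha)/\nu}\big/\log^3(1/\theta)$$
*on at least $|W|/2$ rounds.*

The proof has three parts. We show that the weights (7) are large, that Step 2 turns them into a bias, and that the bias survives Step 3.

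#### Large weights

Let $j=\lceil s\rceil-1$. Since $d\ge2$, we have $1\le j<s$. By (5), $\min\{j,\,2s-1-j\}=\nu+\alpha$.

**Lemma 11.** *For sufficiently small $h$ and $\rho$, there are complex numbers $(\eta_z)_{z\in Z}$ such that $F=\sum_z\eta_z\kappa(\cdot,z)$ satisfies:*

1. *$|\eta_z|\le Ch^{d-1-j}$ for all $z\in Z$;*
2. *$|F(z)|\le Ch^{\nu+\alpha}\log(1/h)$ for all $z\in Z$;*
3. *$F(a)=0$ and $|F(b)|\ge c\rho$.*

*Proof.* Write points as $x=(\bar x,x_d)$ and frequencies as $(\zeta,\omega)\in\mathbb R^{d-1}\times\mathbb R$. Put $S=\lambda^2+|\zeta|^2+\omega^2$. By induction on $m$,

$$\partial_\omega^mS^{j-s}=q_mS^{j-s-m},\qquad q_0=1,\qquad q_{m+1}=S\,\partial_\omega q_m+2(j-s-m)\omega q_m.$$

Each $q_m$ is a polynomial of total degree at most $m$ and is even in $\zeta_1$. In particular,

$$q_jS^{-s}=\partial_\omega^jS^{j-s},\qquad|\partial_\omega^mS^{j-s}|\le CS^{j-s-m/2}\quad(m\le j).\tag{14}$$

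Write $q_j=\sum_{m=0}^jr_m(\zeta)(-\mathrm i\omega)^m$.

Fix a nonzero $\phi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ that is odd in $z_1$ and has $z_1\phi(\bar z)\ge0$. Let $\hat\phi(\zeta)=\int\phi(\bar z)e^{-\mathrm i\zeta\cdot\bar z}d\bar z$, and define $\phi_m$ by $\hat\phi_m=r_m\hat\phi$. Because $r_m$ is a polynomial, $\phi_m$ is smooth and supported within the support of $\phi$. It is also odd in $z_1$.

By Lagrange interpolation, there are constants $c_{m,i}$ with $\sum_{i=0}^Jc_{m,i}\,p(i)=p^{(m)}(0)$ for every polynomial $p$ of degree at most $J$. Put $\Delta_m(\omega)=h^{-m}\sum_ic_{m,i}e^{-\mathrm i\omega ih}$. Then, using Taylor's theorem for the second bound,

$$|\Delta_m(\omega)|\le Ch^{-m},\qquad|\Delta_m(\omega)-(-\mathrm i\omega)^m|\le Ch^{-m}|h\omega|^{J+1}.\tag{15}$$

Define

$$\eta_{(\bar z,ih)}=h^{d-1}\sum_{m=0}^jh^{-m}c_{m,i}\,\phi_m(\bar z).$$

Property 1 is immediate. Oddness in $z_1$ gives $F(a)=0$.

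*Approximating $F$.* By (1) and Poisson summation,

$$F(x)=c_\kappa\iint S^{-s}e^{\mathrm i(\zeta\cdot\bar x+\omega x_d)}\sum_{m=0}^j\Delta_m(\omega)\sum_{\mathbf n\in\mathbb Z^{d-1}}\hat\phi_m(\zeta+2\pi\mathbf n/h)\,d\omega\,d\zeta.$$

We make three changes, and bound the cost of each by (15).

- Drop the terms with $\mathbf n\ne0$. We have
$$\int S^{-s}d\omega\le C(1+|\zeta|)^{1-2s}\le C(h/|\mathbf n|)^{2s-1}\big(1+|\zeta+2\pi\mathbf n/h|\big)^{2s-1}.$$
Since $\hat\phi_m$ decays rapidly, the cost is at most $Ch^{2s-1-j}\sum_{\mathbf n\ne0}|\mathbf n|^{1-2s}$. The sum converges because $2s-1>d-1$.
- Drop the region $|\omega|>1/h$. The cost is at most $Ch^{-j}\int_{1/h}^\infty\omega^{-2s}d\omega\le Ch^{2s-1-j}$.
- Replace $\Delta_m$ by $(-\mathrm i\omega)^m$. The cost is at most $Ch^{-j}\int_0^{1/h}(h\omega)^{J+1}\omega^{-2s}d\omega\le Ch^{2s-1-j}$.

By (14), it follows that, uniformly in $x$,

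$$F(x)=c_\kappa\int\hat\phi(\zeta)e^{\mathrm i\zeta\cdot\bar x}\int_{-1/h}^{1/h}\big(\partial_\omega^jS^{j-s}\big)e^{\mathrm i\omega x_d}\,d\omega\,d\zeta+\mathcal O(h^{2s-1-j}).\tag{16}$$

*Property 2.* Let $|x_d|\le Jh$, and integrate by parts $j$ times in $\omega$. By (14) and $j<s$, the boundary term containing the $m$-th derivative is at most

$$C|x_d|^{j-1-m}h^{2s-2j+m}\le Ch^{2s-1-j}.$$

The remaining integral is at most

$$|x_d|^j\int_{-1/h}^{1/h}(\lambda^2+\omega^2)^{j-s}d\omega\le Ch^{\min\{j,\,2s-1-j\}}\log(1/h).$$

Both bounds are uniform in $\zeta$, and $\hat\phi$ is integrable. Property 2 follows.

*Property 3.* The kernel $\kappa(x,z)$ is smooth for $|x-a|\le1/4$ and $z_d\le1/2$. As $h\to0$, the finite differences and Riemann sums defining $F$ therefore converge in $C^1$ on this ball. Call the limit $F_0$.

Since $2s-1-j>0$, the function $F_0$ is the integral in (16) with $\omega$ ranging over $\mathbb R$. Substitute

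$$S^{j-s}=\Gamma(s-j)^{-1}\int_0^\infty r^{s-j-1}e^{-rS}dr.$$

Fubini's theorem applies because $\int|\partial_\omega^je^{-r\omega^2}|\,d\omega=Cr^{(j-1)/2}$ and $1\le j<s$. Evaluating the Gaussian integrals gives

$$F_0(x)=c\,(-\mathrm ix_d)^j\int_0^\infty r^{s-j-1-d/2}e^{-\lambda^2r}\int\phi(\bar z)\,e^{-(|\bar x-\bar z|^2+x_d^2)/(4r)}\,d\bar z\,dr.$$

Differentiating in $x_1$ at $x=a$ multiplies the integrand by $z_1/(2r)$. Since $z_1\phi(\bar z)\ge0$ and is not identically zero, $\partial_1F_0(a)\ne0$.

For small $h$ and $\rho$, the derivative $\partial_1F$ stays within $\frac12|\partial_1F_0(a)|$ of $\partial_1F_0(a)$ on the segment from $a$ to $b$. Hence $|F(b)|=|F(b)-F(a)|\ge c\rho$. ∎

The covariance $k$ in (7) is the reproducing kernel of $\{g\in\mathcal H:g(a)=0\}$ under the inner product

$$\langle g,g'\rangle+\frac n{\sigma^2}\sum_{z\in Z}g(z)g'(z).\tag{17}$$

Applying the reproducing property to the real and imaginary parts of $F$ gives

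$$F(b)=\sum_{z\in Z}k(b,z)\Big(\eta_z+\frac n{\sigma^2}F(z)\Big).$$

Since $n\asymp h^{-2\nu}$, property 1 gives $|\eta_z|\le Cnh^{2s-1-j}$. Each bracket is thus at most $Cnh^{\nu+\alpha}\log(1/h)$ in absolute value. Property 3 now yields

$$\|w\|_1\ge c\rho h^{-\alpha}/\log(1/h).$$

Entries of $w$ smaller than $\|w\|_1/(2|Z|)$ carry at most half of this sum. The other entries fall into $\mathcal O(\log|Z|)$ dyadic classes. Writing $w_A$ for $w$ with its entries outside $A$ set to zero, we obtain

$$\|w_A\|_1\ge c\,\theta^{(\bar\nu-\alpha)/\nu}\big/\log^2(1/\theta).\tag{18}$$

The Euclidean norm is much smaller. Using $1-\cos(\rho\vartheta_1)\le2\min\{1,\rho^2|\vartheta|^2\}$ in (1),

$$1-\kappa(a,b)^2\le C\rho^{2\min\{\nu,1\}}\log(1/\rho)\le C\theta^2\log(1/\theta).\tag{19}$$

By (17), $\|w\|_2^2\le k(b,b)\le1-\kappa(a,b)^2$. Since $(\bar\nu-\alpha)/\nu<1$, it follows that

$$\|w\|_2^2/\|w_A\|_1^2\le C\theta^c.\tag{20}$$

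#### Creating a bias

By Lemma 13(iii), every arrival of a site in Steps 1 and 2 is labeled. Let $D$ consist of these labels. Let $\mu^\circ$ be the GP mean at $b$, given $D$ and given that the value at $a$ is exactly zero.

**Lemma 12.** *With probability at least $1-C\|w\|_2^2/\|w_A\|_1^2$, we have $\mu^\circ\ge2^{-11}\|w_A\|_1$.*

*Proof.* Put $\delta=1/64$ and $G=(n/\sigma^2)\,(k(z,z'))_{z,z'\in Z}$. Applying (17) to linear combinations of the functions $k(z,\cdot)$ gives $G^2\preceq G$, so $0\preceq G\preceq I$. Lemma 13(ii) and (6) give $G_{zz}\ge1/2$.

Draw all potential labels at each site in advance. Let $\sigma\sqrt n\,\xi_z$ be the sum of the first $n$ labels at $z$, and let $\sigma\sqrt n\,\xi_z'$ be the sum of the next $\delta n$. These variables are independent and symmetric. We have $\mathbb E\xi_z^2=1$ and $\mathbb E\xi_z^4\le3$, so Hölder's inequality gives $\mathbb E|\xi_z|\ge1/2$.

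Let $\chi_z=\mathbf 1\{z\in A,\ w_z\xi_z<0\}$ and $X=\operatorname{diag}(\chi)$. Define $w'$ as in (7), using the covariance after Step 2. Testing the reproducing property of that covariance against $k(z,\cdot)$ gives

$$w'+\delta GXw'=w.$$

Thus $\tilde w=Xw'$ solves $(I+\delta XGX)\tilde w=Xw$. It depends only on $\xi_A$, and

$$\|\tilde w\|_2\le\|w_A\|_2,\qquad\|\tilde w-Xw\|_2\le\delta\|w_A\|_2.$$

By (2), $\mu^\circ=w'^\top(\xi+X\xi')$. With $U=\xi^\top GXw$, this becomes

$$\mu^\circ=-\delta\,\mathbb EU-\delta\,\xi_A^\top G(\tilde w-Xw)+\mathcal R,\tag{21}$$

where

$$\mathcal R=w^\top\xi+\tilde w^\top\xi'-\delta\,\xi_{Z\setminus A}^\top G(\tilde w-Xw)-\delta(U-\mathbb EU).$$

*The first term.* Only diagonal entries contribute to $\mathbb EU$. By symmetry,

$$-\mathbb EU=\frac12\sum_{z\in A}G_{zz}|w_z|\,\mathbb E|\xi_z|\ge\frac18\|w_A\|_1.$$

*The second term.* By Chebyshev's inequality, $\|\xi_A\|_2\le2\sqrt{|A|}$ except with probability at most $1/|A|\le\|w\|_2^2/\|w_A\|_1^2$. The values $|w_z|$ on $A$ agree within a factor of two, so $\sqrt{|A|}\,\|w_A\|_2\le2\|w_A\|_1$. The second term of (21) is then at most $4\delta^2\|w_A\|_1$ in absolute value. The first two terms therefore add up to at least $2^{-10}\|w_A\|_1$.

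*The remainder.* Conditioning on $\xi_A$ where needed, each of the first three terms of $\mathcal R$ has second moment at most $\|w\|_2^2$. For the last term, put $\bar\chi=\chi-\mathbb E\chi$ and write

$$U=\xi^\top G(\mathbb EX)w+\sum_zG_{zz}w_z\xi_z\bar\chi_z+\sum_{z\ne z'}G_{zz'}w_{z'}\xi_z\bar\chi_{z'}.$$

The first two parts each have variance at most $\|w\|_2^2$. In the third, terms belonging to different unordered pairs are uncorrelated. Its variance is therefore at most $2\sum_{z,z'}G_{zz'}^2w_{z'}^2\le2\|w\|_2^2$.

Hence $\mathbb E\mathcal R^2\le C\|w\|_2^2$. By Chebyshev's inequality, $|\mathcal R|\le2^{-11}\|w_A\|_1$ with the required probability. ∎

#### The bias survives

*Proof of Proposition 10.* During Step 3, the data consist of $D$, some labels at $a$, and $N$ labels at $b$ with sum $Y$. Lemma 14 gives

$$\max\{|\mu_t(a)|,|\mu_t(b)|\}\ge\frac{|\mu^\circ|-v|Y|/\sigma^2}{1+Nv/\sigma^2+|\beta|}.\tag{22}$$

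We bound the quantities on the right.

- All sites are at distance at least $1/2$ from $a$. Lemma 13(ii) gives $|\beta|\le1/\sigma_D(a)\le C$.
- By (19), $v\le C\theta^2\log(1/\theta)$.
- The point $b$ is sent only on rounds of $W$. Lemma 13(i) gives $N\le1+4\sigma^2/\theta^2$.

The denominator of (22) is therefore at most $C\log(1/\theta)$.

The successive labels at $b$ are i.i.d. By Kolmogorov's maximal inequality and (18), the probability that $v|Y|/\sigma^2$ ever exceeds $2^{-12}\|w_A\|_1$ is at most

$$C\theta^2\log^2(1/\theta)/\|w_A\|_1^2\le C\theta^c.$$

Combine this with Lemma 12, (18) and (20). With probability at least $1-C\theta^c$, the right side of (22) is at least $c\,\theta^{(\bar\nu-\alpha)/\nu}/\log^3(1/\theta)$ throughout Step 3. Since $f=0$, every unlabeled round of Step 3 has at least this error.

Steps 1 and 2 use at most $2n|Z|\le C\theta^{-(2s-1)/\nu}$ rounds. By Lemma 13(i), at most $2+8\sigma^2/\theta^2$ rounds of Step 3 are labeled. The assumed size of $W$ leaves at least $|W|/2$ other rounds. ∎

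### A.6 Proof of Theorem 5

Choose a constant integer $i_0\ge1$ such that $2^{-i_0}\le\theta_0$ and Proposition 10 succeeds with probability at least $1/2$ for all $\theta\le2^{-i_0}$. Put $\theta_T=T^{-\nu/(2s)}$.

If at least $T/3$ rounds have $\tau_t\ge2^{-i_0}$, then (9) gives a loss of at least $cT$. If at least $T/3$ rounds have $\tau_t\le\theta_T$, then (10) gives the same.

Otherwise, at least $T/3$ rounds lie in the sets

$$W_i=\{t:2^{-i-1}\le\tau_t<2^{-i}\},\qquad i\ge i_0,\quad2^{-i}>\theta_T.$$

Since $\sum_i i^{-2}<2$, one of these sets has $|W_i|\ge T/(6i^2)$, where $i\le\log_2T$. For $\theta=2^{-i}$ we have $\theta^{-(2s-1)/\nu}\le T^{1-1/(2s)}$. Thus Proposition 10 applies to $W_i$ once $T$ is large, and

$$\mathbb EL_T\ge c\,T\,2^{i(\alpha-\bar\nu)/\nu}\big/i^5.$$

This is at least $cT/\log^5T$ if $\alpha\ge\bar\nu$, and at least $cT$ if $\alpha>\bar\nu$. ∎

### A.7 Proof of Theorem 7

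Take $W=\{\lceil T/2\rceil,\dots,T\}$ and $\theta=\tau_{\lceil T/2\rceil}\asymp(B/T)^{1/(2d+3)}$. The schedule (4) lies in $[\theta/2,\theta]$ on $W$. Since $\nu\ge1/2$,

$$\theta^{-(2s-1)/\nu}=\theta^{-2-(d-1)/\nu}\le\theta^{-2d}=o(T).$$

Proposition 10 applies for large $T$, and multiplying its error by $|W|/2$ gives the bound. The exponent exceeds $1-\frac1{2d+3}$ because $\alpha-\bar\nu>-\nu$. ∎

## B Supplementary tools

**Lemma 13 (Variance at a repeated point).** *Suppose $z$ has $m$ labels in $D$.*

*(i) We have $\sigma_D^2(z)\le\sigma^2/m$. Hence Algorithm 1 labels any one point on at most $1+\sigma^2/\theta^2$ rounds with $\tau_t\ge\theta$.*

*(ii) There is a constant $C_0$ with the following property. If $h\le1$ and all other labeled points are at distance at least $h$ from $z$, then*
$$\sigma_D^2(z)\ge\big(C_0h^{-2\nu}+m/\sigma^2\big)^{-1}.$$
*This also holds after conditioning on the exact value at a point at distance at least $h$ from $z$.*

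*(iii) If, in (ii), $n$ and $h$ are given by (6) and $m<2n$, then $\sigma_D(z)>\theta$.*

*Proof.* Part (i) follows from (2), since $\|g\|_D^2\ge m\,g(z)^2/\sigma^2$.

For (ii), fix a smooth $\varphi$ supported in the open unit ball with $\varphi(0)=1$, and use $g=\varphi((\cdot-z)/h)$ in (2). This function vanishes at all the other points. By scaling, $\|g\|^2\le C_0h^{d-2s}=C_0h^{-2\nu}$.

In (iii), the bound in (ii) exceeds $\sigma^2/(3n)\ge\theta^2$. ∎

**Lemma 14 (Two points).** *Given data $D$, put $\beta=\kappa_D(a,b)/\kappa_D(a,a)$. Let $\mu^\circ$ and $v$ be the GP mean and variance at $b$, given $D$ and given that the value at $a$ is zero. Add any labels at $a$, and add $N$ labels at $b$ with sum $Y$. The new posterior mean $\mu$ satisfies*
$$(1+Nv/\sigma^2)\,\mu(b)-\beta\mu(a)=\mu^\circ+vY/\sigma^2.$$

*Proof.* The identity is algebraic, so we may verify it in the Gaussian model with a random function $g$. Given $D$ and $g(a)$, the law of $g(b)$ is $\mathcal N(\mu^\circ+\beta g(a),v)$. Given the new labels as well, its mean is

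$$\frac{\mu^\circ+\beta g(a)+vY/\sigma^2}{1+Nv/\sigma^2}.$$

Now average over the new posterior of $g(a)$. ∎

The first part of the next lemma is known (see Vakili et al., 2021b, and the discussion in Hu and Simchi-Levi, 2026). We include a short proof.

**Lemma 15 (Information gain).** *Let $\mathbf K$ be the kernel matrix of $N$ points in $\mathcal X$. For every $R>0$,*
$$\log\det(I+\mathbf K/R)\le C(N/R)^{d/(2s)}.$$
*Consequently, if $\theta\le1$ and all $\tau_t\ge\theta$, then $N_T\le C\theta^{-2s/\nu}$ on every stream.*

*Proof.* Multiply $g\in\mathcal H$ by a fixed smooth cutoff that equals $1$ on $\mathcal X$, and expand the product in a real Fourier series on a larger cube. This writes $g=\sum_{i\ge1}g_i\psi_i$ on $\mathcal X$, where $\sum_i g_i^2\le\|g\|^2$ and the fixed functions $\psi_i$ satisfy $\|\psi_i\|_\infty\le Ci^{-s/d}$.

Hence $\mathbf K$ is dominated by the Gram matrix of the features $(\psi_i)$. Sylvester's identity and Hadamard's inequality give

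$$\log\det(I+\mathbf K/R)\le\sum_{i\ge1}\log\big(1+C(N/R)i^{-2s/d}\big)\le C(N/R)^{d/(2s)}.$$

For the consequence, take $R=\sigma^2$. Each label adds at least $\log(1+\theta^2/\sigma^2)\ge c\theta^2$ to the log-determinant. Thus $N_T\theta^2\le CN_T^{d/(2s)}$, which rearranges to the claim. ∎

**Theorem 16 (Self-normalized bound; Abbasi-Yadkori, 2013; Whitehouse et al., 2023).** *Let $\mathcal G$ be a separable RKHS. Suppose that each input, and the decision to include it, is determined before its noise is drawn. Suppose that the noise is conditionally centered and bounded by $\sigma$. Let $\mathbf K_t$ be the kernel matrix of the inputs included by round $t$. With probability at least $1-\delta$, for all $t$ and all $g\in\mathcal G$,*
$$\Big|\sigma^{-2}\sum_i\epsilon_ig(x_i)\Big|^2\le\Big(\log\det(I+\sigma^{-2}\mathbf K_t)+2\log\frac1\delta\Big)\Big(\|g\|_{\mathcal G}^2+\sigma^{-2}\sum_ig(x_i)^2\Big),$$
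*where the sums run over those inputs.*

Part (ii) of the last lemma is a sampling inequality of the kind studied by Wendland and Rieger (2005).

**Lemma 17 (Estimates on a cube).** *Let $s$ be an integer, and let $P$ be a cube of side $\ell\le1$.*

*(i) Let $\mathbf K_P$ be the kernel matrix of $m$ points of $P$ for the RKHS $(H^s(P),\|\cdot\|_P)$. Then*
$$\gamma_P:=\log\det(I+\sigma^{-2}\mathbf K_P)\le C\log(2+m\ell^{-d})+C(m\ell^{2\nu})^{d/(2s)}.$$

*(ii) There is an integer $M_0$ with the following property. Let $M$ be a multiple of $M_0$. Divide $P$ into cubes $Q$ of side $r=\ell/M$, and choose any $z_Q\in Q$. For $g\in H^s(P)$ and $|\mathbf k|\le s$,*
$$\|\partial^{\mathbf k}g\|_{L^2(P)}^2\le Cr^{2(s-|\mathbf k|)}\Big(\|g\|_P^2+r^{-2\nu}\sum_Qg(z_Q)^2\Big),$$
*where $C$ does not depend on $M$.*

*Proof.* For a function $\tilde g$ on the unit cube, let $p$ be its $L^2$ projection onto the polynomials of degree less than $s$. Let $|\tilde g|_s$ be the $L^2$ norm of its derivatives of order $s$. The Bramble–Hilbert lemma and Sobolev embedding (Brenner and Scott, 2008) give

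$$\|\tilde g-p\|_{H^s}+\|\tilde g-p\|_\infty\le C|\tilde g|_s.\tag{23}$$

For (i), let $\tilde g$ be the rescaling to the unit cube of a function with $\|g\|_P\le1$. Then $\|p\|_{L^2}\le C\ell^{-d/2}$ and $|\tilde g|_s\le C\ell^\nu$. By (23) and Sobolev extension, $\tilde g-p$ extends to an element of $\mathcal H$ with norm at most $C\ell^\nu$. Hence

$$\mathbf K_P\preceq C\ell^{-d}\mathbf K_{\rm poly}+C\ell^{2\nu}\mathbf K.$$

Here $\mathbf K_{\rm poly}$ is positive semidefinite with bounded rank and bounded entries, and $\mathbf K$ is the Matérn matrix of the rescaled points. The map $\mathbf A\mapsto\log\det(I+\mathbf A)$ is monotone and subadditive on positive semidefinite matrices, so Lemma 15 gives (i).

For (ii), polynomials of degree less than $s$ satisfy $\|\nabla p\|_\infty\le C\|p\|_\infty$ on the unit cube. For a large constant $M_0$, it follows that $\|p\|_\infty\le2\max_Q|p(z_Q)|$ whenever one point is chosen in each of the $M_0^d$ subcubes. Together with (23), this gives

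$$\|\tilde g\|_{H^s}^2\le C\Big(|\tilde g|_s^2+\sum_Q\tilde g(z_Q)^2\Big).$$

Rescale this inequality to each block of side $M_0r$ in $P$, and sum over the blocks. ∎
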